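\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Stability Proof for Online Approximate Optimal Station
Keeping of an Autonomous Underwater Vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability theorem of Walters and Dixon for actor-critic station
keeping of an underwater vehicle is given a shorter proof. Their setting
is retained: the zero-sum game has a continuously differentiable value
function, both players use their approximate policies, the actor weights
are projected, the sampled regressors satisfy an eigenvalue bound, and
the state lies in a compact set. The critic, the actors, and the vehicle
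are bounded one after another, each by one scalar differential
inequality. Uniformly ultimately bounded (UUB) convergence of the state
and the policies follows without a composite Lyapunov function and
without the three sufficient conditions of the original theorem. An
explicit inequality is also given under which the state cannot leave the
compact set.
\end{abstract}

\section{Introduction}

An autonomous underwater vehicle (AUV) that holds a station must trade
accuracy against propulsion energy while currents act on it. The trade
can be posed as a zero-sum game between the controller and the
disturbance. The associated Hamilton-Jacobi-Isaacs (HJI) equation can
rarely be solved in closed form, which motivates learning its solution
online. The vehicle and the learning laws then form a single nonlinear
system whose stability has to be established.

Online actor-critic methods such as \cite{VL,Bhasin} rely on persistence
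of excitation (PE). Building on concurrent learning \cite{CJ}, the result
in \cite{KWD} replaces PE by a condition on the Bellman error regressors
at sampled states. Walters and Dixon \cite{WD} use this device for the
station keeping game. Their Theorem~1 asserts uniformly ultimately
bounded (UUB) convergence of the state and of both policies. Its proof
adds the squared weight errors to the value function, expands the Bellman
error in the weights, separates the cross terms by Young's inequality,
collects eight constants, and invokes a general ultimate boundedness
theorem. The cross terms give rise to gain conditions. The analysis in
\cite{KWD} and the later station keeping result in \cite{WKVSD} follow
the same pattern.

Separate estimates for the critic are also known. It is analyzed for a
fixed policy in \cite{VL}. In \cite{Bhasin}, the actor is bounded by
projection and the critic error is treated, under PE, as a perturbed
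exponentially stable system, whose converse Lyapunov function then enters
a composite one. In \cite{OYO}, the critic alone is bounded under an
eigenvalue condition, assuming that the plant has been stabilized. These
are the closest precedents for the first step below. For Markov decision
processes, separate actor and critic estimates are combined in \cite{OG}.

In this paper, the theorem of \cite{WD} is proved, in its own setting, by
treating the whole closed loop in the manner of a cascade
(cf.\ \cite[Sec.~4.9]{Khalil}). The term that forces the critic error
does not contain the critic weights, and on the compact approximation set
the projection bounds it in advance. Hence the critic can be estimated
first, the actors second, and the vehicle last. No cross terms have to be
balanced, so the adaptation gains may be any positive numbers. Apart from
the continuation of bounded solutions, the proof quotes only the standard
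properties of the projection operator. It also covers the statement
obtained by reversing one condition of \cite{WD} that cannot hold as
printed (Remark~\ref{rem:source}).

\section{Vehicle Model}

Let $\eta\in\mathbb{R}^{6}$ collect the position and the Euler angles of
the AUV. In the earth-fixed frame its motion obeys \cite{Fossen,WD}
\[
\bar{M}\ddot{\eta}+\bar{C}\dot{\eta}+\bar{D}\dot{\eta}+\bar{g}=u_{1}+u_{2},
\]
where $\bar{M}>0$, $\bar{C}$, $\bar{D}$, and $\bar{g}$ are the known
inertia, Coriolis, damping, and restoring terms, $u_{1}$ is the control,
and $u_{2}$ is the disturbance. With
$\zeta\triangleq[\eta^{T}\;\dot{\eta}^{T}]^{T}\in\mathbb{R}^{12}$,
\begin{equation}
\dot{\zeta}=f(\zeta)+g(\zeta)(u_{1}+u_{2}),\label{eq:plant}
\end{equation}
\[
f\triangleq\begin{bmatrix}\dot{\eta}\\
-\bar{M}^{-1}(\bar{C}\dot{\eta}+\bar{D}\dot{\eta}+\bar{g})\end{bmatrix},
\qquad
g\triangleq\begin{bmatrix}0\\ \bar{M}^{-1}\end{bmatrix}.
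\]

\begin{assumption}\label{as:pitch}
The model is used on an open set $\mathcal{D}\ni0$ that excludes the
pitch angles $\pm\pi/2$, so that $f$ and $g$ are locally Lipschitz on
$\mathcal{D}$.
\end{assumption}

\begin{assumption}\label{as:neutral}
Weight and buoyancy are equal, and the center of buoyancy is directly
above the center of gravity. Thus $f$ vanishes whenever the vehicle is
level and at rest.
\end{assumption}

\section{Formulation of the Differential Game}

The control minimizes, and the disturbance maximizes, the integral over
$[0,\infty)$ of
\[
r(\zeta,u_{1},u_{2})\triangleq\zeta^{T}Q\zeta+u_{1}^{T}Ru_{1}
-\gamma^{2}\|u_{2}\|^{2},
\]
where $R=R^{T}>0$, $\gamma>0$, and
$\zeta^{T}Q\zeta\geq\underline{q}\|\zeta\|^{2}$ with $\underline{q}>0$. A
prime denotes the derivative with respect to $\zeta$. As in \cite{WD}, it
is supposed throughout that the game has a continuously differentiable
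value function $V:\mathcal{D}\to[0,\infty)$, with $V(0)=0$, that solves
the HJI equation
\begin{equation}
r(\zeta,u_{1}^{*},u_{2}^{*})+V'\bigl(f+g(u_{1}^{*}+u_{2}^{*})\bigr)=0,
\label{eq:HJI}
\end{equation}
\begin{equation}
u_{1}^{*}=-\tfrac{1}{2}R^{-1}g^{T}V'^{T},\qquad
u_{2}^{*}=\tfrac{1}{2\gamma^{2}}g^{T}V'^{T}.\label{eq:ustar}
\end{equation}
With $G\triangleq g(R^{-1}-\gamma^{-2}I)g^{T}$, the cost of optimal play is
\begin{equation}
r(\zeta,u_{1}^{*},u_{2}^{*})=\zeta^{T}Q\zeta+\tfrac{1}{4}V'GV'^{T}.
\label{eq:rstar}
\end{equation}
Every zero of $V$ is a minimum, where $V'=0$ and (\ref{eq:HJI}) reduces
to $\zeta^{T}Q\zeta=0$. Hence $V$ is positive definite and $V'(0)=0$.

\section{Approximate Solution}

The controller is that of \cite{WD}. Let $\chi\subset\mathcal{D}$ be a
compact set with the origin in its interior.

\begin{assumption}\label{as:NN}
The value function has the form $V=W^{T}\sigma+\epsilon$, where
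$W\in\mathbb{R}^{m}$ is constant and the activation vector $\sigma$ and
the reconstruction error $\epsilon$ are continuously differentiable.
\end{assumption}

A critic $\hat{W}_{c}$ and two actors $\hat{W}_{a1},\hat{W}_{a2}$
estimate $W$, with errors $\tilde{W}_{c}\triangleq W-\hat{W}_{c}$ and
$\tilde{W}_{ai}\triangleq W-\hat{W}_{ai}$, $i=1,2$. The actors define the
policies
\begin{equation}
\hat{u}_{1}=-\tfrac{1}{2}R^{-1}g^{T}\sigma'^{T}\hat{W}_{a1},\quad
\hat{u}_{2}=\tfrac{1}{2\gamma^{2}}g^{T}\sigma'^{T}\hat{W}_{a2}.
\label{eq:uhat}
\end{equation}
As in the analysis of \cite{WD}, both are applied in (\ref{eq:plant}), so
\begin{equation}
\dot{\zeta}=F\triangleq f+g(\hat{u}_{1}+\hat{u}_{2}).\label{eq:loop}
\end{equation}
The regressor is $\omega\triangleq\sigma'F$, its normalization is
$p\triangleq\sqrt{1+\omega^{T}\omega}$, and the Bellman error is
\[
\delta\triangleq r(\zeta,\hat{u}_{1},\hat{u}_{2})+\hat{W}_{c}^{T}\omega .
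\]
A subscript $j$ denotes evaluation at $\zeta_{j}$ with the current
weights, where $\zeta_{1},\dots,\zeta_{N}\in\chi$ are fixed samples and
$\zeta_{0}\triangleq\zeta(t)$ is the current state.

\begin{assumption}\label{as:rank}
There is a constant $\underline{c}>0$ such that
$\sum_{j=1}^{N}\omega_{j}\omega_{j}^{T}/p_{j}\geq\underline{c}I$ at all
times along the solutions considered.
\end{assumption}

This is the constant $\underline{c}$ that appears in the hypotheses of
\cite[Thm.~1]{WD}. The weights evolve according to
\begin{align}
\dot{\hat{W}}_{c}&=-\eta_{c}\sum_{j=0}^{N}\frac{\omega_{j}}{p_{j}}\delta_{j},
\label{eq:critic}\\
\dot{\hat{W}}_{ai}&=\operatorname{proj}\bigl\{-\eta_{ai}
(\hat{W}_{ai}-\hat{W}_{c})\bigr\},\label{eq:actor}
\end{align}
with gains $\eta_{c},\eta_{a1},\eta_{a2}>0$. Here $\operatorname{proj}$
is the usual smooth projection for a compact convex set that contains $W$
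and the initial actor weights.

\begin{property}[{\cite[Lemma~E.1]{KKK}}]\label{pr:proj}
The projection is continuous, it keeps $\|\tilde{W}_{ai}\|\leq w$ for a
constant $w>0$, and it satisfies
$\tilde{W}_{ai}^{T}\operatorname{proj}\{\xi\}\geq\tilde{W}_{ai}^{T}\xi$
for all $\xi\in\mathbb{R}^{m}$.
\end{property}

\section{Stability Analysis}

The policy errors $\tilde{u}_{i}\triangleq\hat{u}_{i}-u_{i}^{*}$ are
\begin{equation}
\begin{aligned}
\tilde{u}_{1}&=\tfrac{1}{2}R^{-1}g^{T}(\sigma'^{T}\tilde{W}_{a1}+\epsilon'^{T}),\\
\tilde{u}_{2}&=-\tfrac{1}{2\gamma^{2}}g^{T}(\sigma'^{T}\tilde{W}_{a2}+\epsilon'^{T}).
\end{aligned}\label{eq:utilde}
\end{equation}
By (\ref{eq:HJI}), and by expanding $r$ about the optimal policies with
$-2u_{1}^{*T}R=2\gamma^{2}u_{2}^{*T}=V'g$,
\begin{align*}
V'F&=-r(\zeta,u_{1}^{*},u_{2}^{*})+V'g(\tilde{u}_{1}+\tilde{u}_{2}),\\
r(\zeta,\hat{u}_{1},\hat{u}_{2})&=r(\zeta,u_{1}^{*},u_{2}^{*})
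-V'g(\tilde{u}_{1}+\tilde{u}_{2})\\
&\quad+\tilde{u}_{1}^{T}R\tilde{u}_{1}-\gamma^{2}\|\tilde{u}_{2}\|^{2}.
\end{align*}
The first equation and (\ref{eq:rstar}) give
\begin{equation}
\dot{V}=-\zeta^{T}Q\zeta+h,\quad
h\triangleq V'g(\tilde{u}_{1}+\tilde{u}_{2})-\tfrac{1}{4}V'GV'^{T}.
\label{eq:h}
\end{equation}
The sum of the two equations is the classical square completion identity
of $\mathrm{H}_{\infty}$ control (cf.\ \cite{vdS}). Since
$\hat{W}_{c}^{T}\omega=V'F-\epsilon'F-\omega^{T}\tilde{W}_{c}$, it gives
\begin{equation}
\delta=-\omega^{T}\tilde{W}_{c}+b,\quad
b\triangleq\tilde{u}_{1}^{T}R\tilde{u}_{1}
-\gamma^{2}\|\tilde{u}_{2}\|^{2}-\epsilon'F.\label{eq:b}
\end{equation}

The functions $\tilde{u}_{i}$, $h$, and $b$ are continuous in
$(\zeta,\tilde{W}_{a1},\tilde{W}_{a2})$ and \emph{do not depend on the
critic}. For a scalar function of these variables, let $[\,\cdot\,]_{s}$
be its maximum over $\zeta\in\chi$ and
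$\|\tilde{W}_{a1}\|,\|\tilde{W}_{a2}\|\leq\min\{s,w\}$. Note that
$[h]_{s}\geq0$, since $V'(0)=0$. Define
\begin{align*}
K&\triangleq(N+1)\,[\,|b|\,]_{w}/\underline{c},\\
v_{k}&\triangleq\max\{V(\zeta):\zeta\in\chi,\ \|\zeta\|\leq k\},\\
\rho_{k}&\triangleq\max\{\|\zeta\|:\zeta\in\chi,\ V(\zeta)\leq v_{k}\}.
\end{align*}
Since $V$ is continuous and positive definite, $\rho_{k}\to0$ as $k\to0$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:pitch}--\ref{as:rank} hold, with arbitrary
positive gains. Choose $s>K$ and $k>0$ with $\underline{q}k^{2}>[h]_{s}$.
For a maximal solution of (\ref{eq:loop})--(\ref{eq:actor}) with
$\zeta(0)\in\chi$, let
\[
T\triangleq\frac{2}{s-K}\left(\frac{\|\tilde{W}_{c}(0)\|}{\eta_{c}\underline{c}}
+\frac{w}{\min\{\eta_{a1},\eta_{a2}\}}\right).
\]

(a) If $\zeta$ remains in $\chi$, then the solution exists and is bounded
on $[0,\infty)$, and
\[
\|\zeta\|\leq\rho_{k},\quad
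\|\tilde{W}_{c}\|,\|\tilde{W}_{ai}\|\leq s,\quad
\|\hat{u}_{i}-u_{i}^{*}\|\leq[\,\|\tilde{u}_{i}\|\,]_{s}
\]
for all $t\geq T+(\max_{\chi}V)/(\underline{q}k^{2}-[h]_{s})$. In
particular, the state, the weight errors, and the policy errors are UUB.

(b) The state does remain in $\chi$ if
\begin{equation}
\max\bigl\{v_{k},\ V(\zeta(0))+T[h]_{w}\bigr\}<\min_{\partial\chi}V.
\label{eq:stay}
\end{equation}
\end{thm}

\begin{IEEEproof}
One fact from calculus is used three times. If $y$ is continuous for
$t\geq t_{0}$ and $\dot{y}\leq-a<0$ whenever $y>\ell$, then
\begin{equation}
y(t)\leq\max\{\ell,\ y(t_{0})-a(t-t_{0})\}.\label{eq:fact}
\end{equation}
Indeed, $y$ cannot cross $\ell$ upward, so $y(t)>\ell$ implies
$\dot{y}\leq-a$ on all of $[t_{0},t]$. Put $\mu\triangleq(s-K)/2$, and
consider the solution for as long as $\zeta$ has not left $\chi$.

\emph{Critic.} By (\ref{eq:critic}) and (\ref{eq:b}),
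\[
\dot{\tilde{W}}_{c}=-\eta_{c}\sum_{j=0}^{N}
\frac{\omega_{j}\omega_{j}^{T}}{p_{j}}\tilde{W}_{c}
+\eta_{c}\sum_{j=0}^{N}\frac{\omega_{j}}{p_{j}}b_{j}.
\]
The matrix sum is at least $\underline{c}I$ by Assumption~\ref{as:rank}.
The second sum has norm at most $\underline{c}K$, because
$\|\omega_{j}\|\leq p_{j}$ and $\|\tilde{W}_{ai}\|\leq w$. Therefore,
where $\tilde{W}_{c}\neq0$,
\[
\tfrac{d}{dt}\|\tilde{W}_{c}\|\leq
-\eta_{c}\underline{c}\,(\|\tilde{W}_{c}\|-K).
\]
By (\ref{eq:fact}) with $\ell=K+\mu$ and $a=\eta_{c}\underline{c}\mu$,
the norm $\|\tilde{W}_{c}\|$ never exceeds
$\max\{s,\|\tilde{W}_{c}(0)\|\}$, and it is at most $s-\mu$ for
$t\geq t_{1}\triangleq\|\tilde{W}_{c}(0)\|/(\eta_{c}\underline{c}\mu)$.

\emph{Actors.} The argument of the projection in (\ref{eq:actor}) equals
$\eta_{ai}(\tilde{W}_{ai}-\tilde{W}_{c})$. By Property~\ref{pr:proj},
where $\tilde{W}_{ai}\neq0$,
\[
\tfrac{d}{dt}\|\tilde{W}_{ai}\|\leq
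-\eta_{ai}(\|\tilde{W}_{ai}\|-\|\tilde{W}_{c}\|).
\]
By (\ref{eq:fact}) with $t_{0}=t_{1}$, $\ell=s$, and $a=\eta_{ai}\mu$, it
follows that $\|\tilde{W}_{ai}\|\leq s$ for $t\geq T$. This also gives
the bound on the policy errors.

\emph{Vehicle.} For $t\geq T$, (\ref{eq:h}) now yields
\[
\dot{V}\leq-\underline{q}\|\zeta\|^{2}+[h]_{s}.
\]
Since $V>v_{k}$ implies $\|\zeta\|>k$, (\ref{eq:fact}) applies with
$t_{0}=T$, $\ell=v_{k}$, and $a=\underline{q}k^{2}-[h]_{s}$. Thus
$V\leq v_{k}$, and so $\|\zeta\|\leq\rho_{k}$, from the stated time on.
If $\zeta$ remains in $\chi$, the solution lies in a compact set and
hence exists for all time. This proves (a).

For (b), $\dot{V}\leq[h]_{w}$ up to time $T$, and
$V\leq\max\{v_{k},V(\zeta(T))\}$ afterward by the last step. Under
(\ref{eq:stay}), $\zeta$ therefore never reaches $\partial\chi$.
\end{IEEEproof}

\begin{rem}\label{rem:source}
Theorem~1 of \cite{WD} is stated under the standing assumption
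$\zeta(t)\in\chi$ of its Section~IV. It draws the UUB conclusion of
part~(a) from the present hypotheses together with
\begin{gather*}
\underline{q}>\frac{\eta_{c}L_{f}\bar{\epsilon}\varepsilon}{2},\qquad
\underline{c}>\frac{L_{f}\bar{\epsilon}}{2\varepsilon}
+\frac{\eta_{a1}+\eta_{a2}}{2\eta_{c}},\\
\lambda_{\min}(R)\geq\gamma^{2},
\end{gather*}
where $L_{f}$ is a Lipschitz constant of $f$, $\bar{\epsilon}$ bounds
$\|\epsilon'\|$, and $\varepsilon>0$. It is thus a special case of
Theorem~\ref{thm:main}.

The third condition appears to be reversed. It makes $G\leq0$. At a level
rest state $\zeta\neq0$, however, $f=0$ by Assumption~\ref{as:neutral},
and (\ref{eq:HJI}) reads $\frac{1}{4}V'GV'^{T}=\zeta^{T}Q\zeta>0$. The
printed condition is therefore incompatible with the existence of $V$.
Presumably $\lambda_{\max}(R)\leq\gamma^{2}$ is intended, which makes
$G\geq0$. The proof above uses neither inequality, so it establishes the
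corrected statement as well.
\end{rem}

\begin{rem}\label{rem:compact}
In \cite[Rem.~1]{WD}, the standing assumption is addressed by taking
$\chi$ to be a ball whose radius involves suprema over $\chi$ itself.
This is an implicit condition on the size of $\chi$, and a condition of
that kind is an explicit hypothesis in \cite[Thm.~1]{WKVSD}. Inequality
(\ref{eq:stay}) is its counterpart here. The constants differ, and no
numerical comparison between them is claimed. Letting $s\to\infty$ shows
that it suffices to have
$\max\{v_{k},V(\zeta(0))\}<\min_{\partial\chi}V$ for some $k>0$ with
$\underline{q}k^{2}>[h]_{w}$, whatever the gains and the initial critic
weights. Some restriction on the initial state is unavoidable: $\sigma$
may be constant outside a bounded set, and a level vehicle at rest far
away then receives no input and stays where it is.
\end{rem}

\begin{rem}\label{rem:size}
Separating the three estimates does not make them uninformative. By
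(\ref{eq:utilde})--(\ref{eq:b}), $\tilde{u}_{i}$ and $b$ vanish with the
actor and reconstruction errors, and so does the positive part of $h$
when $G\geq0$. For example, suppose in part~(a) that $\epsilon'=0$ on
$\chi$, $G\geq0$, and $K<w$. Then $b$ is a quadratic form in the actor
errors. Let
$L\triangleq\limsup_{t\to\infty}\max_{i}\|\tilde{W}_{ai}\|\leq w$.
Restarting the first two steps at arbitrarily late times gives
\[
L\leq\limsup_{t\to\infty}\|\tilde{W}_{c}\|\leq K(L/w)^{2}\leq(K/w)L.
\]
Hence all weight errors tend to zero. The third step then applies with
every $k>0$, so $\zeta\to0$.
\end{rem}

\section{Conclusion}

The station keeping theorem of \cite{WD} follows from two identities and
three scalar differential inequalities. Given a continuously
differentiable value function, projected actor weights, and the
eigenvalue bound on the sampled regressors, the state and the policy
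errors are UUB for all positive gains, provided the state stays in the
approximation set. Inequality (\ref{eq:stay}) ensures that it does.

The argument depends on the projection, which bounds the critic's forcing
term in advance. Actor laws without projection, such as that of
\cite{KWD}, are not covered and are a natural subject for further work.

\end{document}
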